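# EXACTLY OPTIMAL BAYESIAN OPTIMIZATION ON SPHERES UNDER THE STANDARD REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization is judged by the value of the function at the point it recommends. Recent work solves the Bellman equation for linear functions on a sphere, but only after replacing this reward by a score that is quadratic in the posterior mean. We solve it for the standard reward. The domain may be any finite union of spheres, each carrying an independent centred Gaussian prior with arbitrary covariance, and evaluations are noiseless. We show that it is optimal to query the principal directions of each sphere in order of decreasing variance. On one sphere, the knowledge gradient is then exactly Bayes-optimal at every horizon and every query price. On several spheres it can lose almost everything, and with priced queries an explicit index policy is exactly optimal. These results rest on a new Gaussian comparison inequality: no adaptive sequence of linear measurements makes the posterior mean longer, in the increasing convex order, than the principal components do. The method also covers arbitrary noise and prior mean on one sphere, where a fixed design with one additional exact evaluation is as good as every adaptive policy. Finally, we determine exactly when convexity of the reward and absence of noise are needed.

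## 1 INTRODUCTION

The Bayes-optimal policy for optimizing an unknown function is defined by a dynamic program over posterior distributions. Very few instances have been solved, and they mostly avoid the feature that makes Bayesian optimization useful, namely that one evaluation is informative about many competing points.

Anonymous (2026) studied a model that has this feature. The function is $f(m)=m^\top z$, where $m$ ranges over a unit sphere, obtained from the input by stereographic projection, and $z$ is Gaussian. They showed that a design fixed in advance is exactly optimal for a particular squared score, which they reduce to a quadratic form in the posterior mean $\mu$. The expectation of such a form depends only on the posterior covariance, and they describe this quadratic structure as indispensable.

The standard reward, the expected value of $f$ at the recommended point, is $\|\mu\|$. Its value function does not separate into a mean term and a covariance term. A policy can steer each new increment of $\mu$ relative to the current $\mu$, and the full posterior appears to be needed as a state. We show that the problem can nevertheless be solved. Our contributions are as follows.

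- **Principal directions are optimal** (Sections 4.1 and 4.2). With centred priors and exact evaluations, the Bellman equation reduces to one real number and one counter per sphere. This holds for every reward that is convex and nondecreasing in the length of each posterior mean.
- **On one sphere, the knowledge gradient is exactly optimal** (Section 4.3). We also find the exact optimal value when every query is rewarded. This answers the closing question of Anonymous (2026) in the noiseless case.
- **On many spheres, an index policy is exactly optimal** (Section 4.4). Here the function has many peaks, the optimal policy uses the data to decide where to look, and myopia can lose an unbounded factor.
- **For any prior mean and noise level, adaptivity on one sphere is worth at most one exact evaluation** (Section 5.1).
- **The hypotheses on reward and noise are sharp** (Section 5.2). The comparison inequality fails for every non-convex reward. Under noise, a fixed design of $T$ queries is optimal if and only if the $T$ largest prior variances coincide.

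## 2 RELATED WORK

**Bayesian optimization.** The knowledge gradient is optimal for a single query, and in special cases such as two independent alternatives (Frazier et al., 2008; 2009). Xie et al. (2024) import the index rule of Weitzman (1979), which is exactly optimal when function values are independent, and use it as a heuristic under correlation. Linear models on a sphere have proved competitive in high-dimensional practice (Doumont et al., 2025).

**Exactly solvable problems with correlation.** Besides Anonymous (2026), the closest result is that of Liang et al. (2022). For correlated Gaussian sources, under conditions on the prior, they find one sampling order that is optimal for all decision problems and stopping rules. Their payoff must depend on a *one-dimensional* linear function of the unknown, so that experiments can be ranked by posterior variance. They note that choosing among three or more alternatives falls outside this framework. Our conclusion has the same form, but the payoff depends on the whole vector, and different queries are not comparable as experiments. We know of no earlier exact solution for the standard reward with arbitrary dimension, covariance and horizon.

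**Adaptive measurement.** Principal components are classical optimizers of reconstruction error and information gain for Gaussian vectors, also against adaptive measurements (Traub et al., 1988; Braun et al., 2015). Those criteria depend on the posterior only through its covariance. Ours depends on the posterior only through its mean.

**Bandits and index policies.** Maiti et al. (2026) show that adaptivity does not improve the minimax order of sample complexity on a ball, and improves it polynomially on a union of balls. We treat the corresponding Bayesian problems exactly, prior by prior. Our index theorem combines our reduction with the retirement-option argument of Whittle (1980); see also Dumitriu et al. (2003) and Kleinberg et al. (2016). Index rules generally fail when each arm has internal decisions. The new ingredient is that the best direction within a sphere does not depend on the alternatives outside it.

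## 3 PROBLEM SETUP

**Notation.** The symbols $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ denote independent standard normals. We write $\mathcal N(\mu,C)$ for the Gaussian law with mean $\mu$ and *covariance* $C\succeq0$. A prior covariance $\Sigma$ on $\mathbb R^n$ has eigenvalues $s_1\ge\dots\ge s_n$ and orthonormal eigenvectors $q_1,\dots,q_n$, its *principal directions*. We put $s_i=0$ for $i>n$, and

$$R_t:=\Big(\sum_{i\le t}s_i\varepsilon_i^2\Big)^{1/2}.$$

For a subspace $E$, the *compression* $C_E$ is the symmetric operator on $E$ with quadratic form $x\mapsto x^\top Cx$. A subscript $b$ labels a sphere and is dropped when there is only one.

### 3.1 Functions, costs, and rewards

The domain is a disjoint union of unit spheres $\mathbb S^{n_b-1}$, $b=1,\dots,K$, and

$$f(b,m)=m^\top z_b .$$

Each component is a stereographic function, with the point at infinity added to its domain. Adding that point changes no optimal value, because $m$ and $-m$ carry the same information and $f$ is continuous.

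A query at $(b,m)$ returns $f(b,m)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Policies may be adaptive and randomized. If $\mu_b$ is the posterior mean of $z_b$, the best point on sphere $b$ has expected value $r_b:=\|\mu_b\|$, which we call the *height* of that sphere. The *standard reward* is $\max_b r_b$. Maximizing its expectation is the same as minimizing Bayes simple regret.

We allow more general objectives. Let $t=(t_1,\dots,t_K)$ count the queries made on each sphere, and let $\mathcal T\ni0$ be a finite set of permitted count vectors. At each step the learner chooses one of two actions:

- stop and receive $H_t(r)$;
- receive $G_{t,b}(r)$ and query any point of a sphere $b$ with $t+e_b\in\mathcal T$.

Here $r=(r_1,\dots,r_K)$ is the current vector of heights and $e_b$ is the $b$-th standard basis vector. Budgets are encoded by $\mathcal T$, and prices by $G_{t,b}=-\kappa_b$.

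**Assumption 1.**

- (A1) The vectors $z_b\sim\mathcal N(0,\Sigma_b)$ are independent, with arbitrary $\Sigma_b\succeq0$.
- (A2) Evaluations are exact: $\sigma=0$.
- (A3) Each $H_t$ and $G_{t,b}$ is continuous, has polynomial growth, and is convex and nondecreasing in each coordinate separately.

Section 5 examines what happens when these conditions fail.

### 3.2 Bayesian updates

A query at $m$ changes only the posterior $\mathcal N(\mu,C)$ of its own sphere, according to

$$\mu'=\mu+v\varepsilon,\qquad C'=C-vv^\top,\qquad v=\frac{Cm}{\sqrt{\sigma^2+m^\top Cm}}, \tag{1}$$

with $v=0$ if the denominator vanishes.

Call $(\mu,C)$ *$t$-reachable* if $C\succeq0$ and some subspace of dimension at most $t$ contains both $\mu$ and the range of $\Sigma-C$. Under a centred prior, every posterior after $t$ queries is $t$-reachable: take the span of the $t$ steps $v$. The exact solution depends on one subspace serving for both the mean and the covariance.

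## 4 THE OPTIMAL POLICY

### 4.1 The dynamic program

A policy is *principal* if its $i$-th query on sphere $b$ is $q_{b,i}$, for all $i\le n_b$. Under (A1) and (A2), such a query changes $r_b$ to $(r_b^2+s_{b,i}\varepsilon^2)^{1/2}$. The best principal policy is therefore determined by

$$U_t(r)=\max\Big\{H_t(r),\ \max_{b:\,t+e_b\in\mathcal T}\Big[G_{t,b}(r)+\mathbb E\,U_{t+e_b}\Big(r_1,\dots,\sqrt{r_b^2+s_{b,t_b+1}\varepsilon^2},\dots,r_K\Big)\Big]\Big\}. \tag{2}$$

Our main result, proved in Appendix B.3, is that no other policy does better.

**Theorem 1 (Principal directions are optimal).** *Under Assumption 1, the optimal expected total reward over all policies is $U_0(0)$. It is attained by the principal policy that follows the maximizers in (2). Under (A1) and (A3) alone, $U_0(0)$ is an upper bound for every $\sigma\ge0$.*

For one sphere and a fixed number of queries, the statement becomes an inequality about Gaussian vectors.

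**Corollary 2 (Adaptive comparison inequality).** *Let $z\sim\mathcal N(0,\Sigma)$, and let $\mu^{(T)}$ be its posterior mean after $T$ adaptively chosen queries, with any $\sigma\ge0$. For every convex nondecreasing $h:[0,\infty)\to\mathbb R$,*

$$\mathbb E\,h\big(\|\mu^{(T)}\|\big)\le\mathbb E\,h(R_T). \tag{3}$$

The case $h(r)=r^2$ follows from Ky Fan's maximum principle for the sum of the top eigenvalues. The case needed for optimization is $h(r)=r$.

### 4.2 From a posterior to one random number

After $t$ principal queries, the posterior law of $\|z\|^2$ is that of $\|\mu\|^2+\sum_{i>t}s_i\varepsilon_i^2$. Deconvolving the tail sum recovers the squared height. We perform the *same* deconvolution on the posterior of an arbitrary policy. It turns out that the result is always a probability law, and that it overestimates the height on average.

For $u\ge 0$, define

$$L_{\mu,C}(u):=\mathbb E_{z\sim\mathcal N(\mu,C)}\,e^{-u\|z\|^2/2},\qquad D_t(u):=\prod_{i>t}(1+us_i).$$

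For a function $\varphi:(0,\infty)\to[0,1]$, define

$$J[\varphi]:=\frac1{\sqrt{2\pi}}\int_0^\infty\big(1-\varphi(u)\big)\,u^{-3/2}\,du .$$

The functional $J$ reverses pointwise order. It also recovers the mean of a random variable $X\ge0$ from the transform $\mathbb E e^{-uX^2/2}$ (Appendix A). The next two statements are proved in Appendices B.1 and B.2.

**Lemma 3 (Height bound).** *Let $C\succeq0$ and $\mu=re$, with $r\ge0$ and $\|e\|=1$. Then $\varphi(u):=\det(I+uC_{e^\perp})^{1/2}L_{\mu,C}(u)$ takes values in $[0,1]$, and $r\le J[\varphi]$.*

**Proposition 4 (Lifted height).** *For every $t$-reachable $(\mu,C)$ there is a random variable $X\ge0$, unique in law, such that*

$$\mathbb E\,e^{-uX^2/2}=D_t(u)^{1/2}\,L_{\mu,C}(u),\qquad u\ge0. \tag{4}$$

*It has the following properties.*

1. *For $t=0$ and $(\mu,C)=(0,\Sigma)$, we have $X=0$.*
2. *Make any query, and then draw the lifted height $X'$ of the resulting $(t+1)$-reachable posterior. Averaged over the response, $X'$ has the law of $(X^2+s_{t+1}\varepsilon^2)^{1/2}$.*
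3. *$\mathbb EX\ge\|\mu\|$.*

The first two properties say that, under every policy, the lifted height evolves in law like the true height under principal queries. The third says that replacing the true height by the lifted one can only help a learner with a convex nondecreasing reward.

### 4.3 One sphere

The *knowledge gradient* policy chooses a query that maximizes the expected one-step increase in the standard reward, less its price. It stops when no query has positive net gain. We prove the following in Appendix B.4.

**Corollary 5.** *Let $K=1$, and assume (A1) and (A2).*

*(a) Suppose at most $T$ queries are allowed, each at price $\kappa\ge0$, and the terminal reward is the standard one. It is optimal to query $q_1,q_2,\dots$ and to stop at the first $t$ at which either $t=T$ or the height $r$ satisfies*

$$\Delta_t(r):=\mathbb E\sqrt{r^2+s_{t+1}\varepsilon^2}-r\le\kappa .$$

*This is a knowledge gradient policy. For $\kappa=0$ the optimal value is*

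$$\mathbb ER_T=J\Big[\prod_{i\le T}(1+us_i)^{-1/2}\Big].$$

*(b) Suppose every query is rewarded, with weights $\beta_1,\dots,\beta_T\ge0$. Then*

$$\sup_{\text{policies}}\ \mathbb E\sum_{t=1}^T\beta_tf(m^{(t)})=\sum_{t=1}^T\beta_t\,\mathbb ER_{t-1}.$$

### 4.4 Many spheres

Now let a query on sphere $b$ cost $\kappa_b>0$, with no limit on the number of queries. The learner maximizes the standard reward less the total price.

Consider one sphere in isolation, together with an outside option worth $g$. Define $\phi_n(r,g)=\max\{r,g\}$ and, for $t<n$,

$$Q_t(r,g)=-\kappa+\mathbb E\,\phi_{t+1}\Big(\sqrt{r^2+s_{t+1}\varepsilon^2},\,g\Big),\qquad\phi_t(r,g)=\max\{r,g,Q_t(r,g)\}. \tag{5}$$

The *index* of the sphere is the smallest outside option that one would accept immediately:

$$\gamma_t(r):=\min\{g:\phi_t(r,g)=g\}.$$

For each $g$, (5) is a recursion in one real variable, whatever the dimension and the number of spheres.

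**Theorem 6 (Index policy).** *Under (A1) and (A2), the following policy is optimal among all policies. Select a sphere of largest index. If its index equals its height, stop and recommend its best point. Otherwise query its next principal direction, and repeat.*

**Example 1 (Myopia fails).** Take two spheres, with $\Sigma_1=\operatorname{diag}(\sqrt n,0)$, $\Sigma_2=I_n$ and $\kappa_1=\kappa_2=1/(2\sqrt n)$, where $n\ge2$. The index policy earns at least $\sqrt{n-1}-\sqrt n/2$. The knowledge gradient earns at most $n^{1/4}(1+\sqrt{\log 4n})$.

The mechanism is the familiar one that many queries can be valuable together although each is nearly worthless alone (Frazier & Powell, 2010). Appendix B.5 proves the theorem and verifies the example.

## 5 NOISE, PRIOR MEANS, AND OTHER REWARDS

Throughout this section $K=1$ and $n\ge2$.

### 5.1 Adaptivity is worth at most one exact evaluation

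Let $\Sigma\succ0$, $T\ge1$, $\lambda_j=1/s_j$ and $k=\min(T+1,n)$. For $\sigma>0$, define a level $\ell$ and a matrix $M^\star$ by

$$\sum_{j=2}^k(\ell-\lambda_j)_+=\frac T{\sigma^2},\qquad M^\star=\sigma^2\sum_{j=2}^k(\ell-\lambda_j)_+\,q_jq_j^\top. \tag{6}$$

A positive semidefinite matrix of trace $T$ and rank at most $T$ is a sum of $T$ outer products of unit vectors (Anonymous, 2026, Lemma 3, a consequence of the Schur–Horn theorem). We call such vectors for $M^\star$ the *water-filling queries*. They form the design of that paper, with $q_1$ in the role of its expensive direction.

**Theorem 7.** *Let $z\sim\mathcal N(\mu^{(0)},\Sigma)$, with any mean $\mu^{(0)}$ and any $\Sigma\succ0$. Each of the following fixed designs has expected standard reward at least that of every policy making $T$ queries.*

*(a) For $\sigma=0$: the queries $q_1,\dots,q_k$.*

*(b) For $\sigma>0$: the $T$ water-filling queries and one noiseless evaluation at $q_1$.*

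*(c) For $\sigma>0$: the $T$ water-filling queries and $T_1\ge2T+2\sigma^2/s_n$ ordinary noisy evaluations at $q_1$.*

None of these designs depends on the prior mean. The proof is in Appendix B.6.

### 5.2 The boundary of exact optimality

Under noise, some allowance such as the extra evaluation is needed even for a centred prior.

**Proposition 8 (Noise).** *Let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\sigma>0$ and $T\ge1$. For the standard reward, some fixed design is optimal among all $T$-query policies if and only if $T\le n$ and $s_1=\dots=s_T$.*

Nor can the class of rewards in Corollary 2 be enlarged.

**Proposition 9 (Rewards).** *Let $h:[0,\infty)\to\mathbb R$ be continuous with polynomial growth. Suppose (3) holds for $n=3$, $T=2$, $\sigma=0$, every $\Sigma\succ0$ and every policy. Then $h$ is convex and nondecreasing.*

These are proved in Appendices B.7 and B.8.

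## 6 DISCUSSION

**Why an exact solution exists.** Lemma 3 bounds the height using only the uncertainty orthogonal to the posterior mean. With a centred prior, $t$ queries can alter the covariance only within a $t$-dimensional subspace, and the mean lies in that same subspace. The uncertainty orthogonal to the mean is therefore at least what principal queries leave behind. A nonzero prior mean adds one dimension to the subspace, which accounts for the extra query in Theorem 7(a).

**Small noise.** Suppose $\mathcal T$ permits at most $n_b$ queries on each sphere $b$. Under noise, principal policies obey (2) with every $s$ replaced by $s^2/(s+\sigma^2)$. By Theorem 1, the noisy optimum lies between the values of these two explicit recursions, for any number of spheres.

**Limitations.** The exact policies require centred priors, noiseless evaluations, independence between spheres, and prices that do not depend on the direction queried. With noise or a nonzero mean we bound the optimal value but do not identify the optimal policy. We do not claim that the number of repetitions in Theorem 7(c) is minimal.

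## A FACTS USED IN THE PROOFS

**(F1) Interlacing.** Suppose the quadratic forms of symmetric matrices $A$ and $B$ agree on a subspace $F\subseteq\mathbb R^n$ of codimension at most $t$, and let $E\supseteq F$. Then, for $j\le n-t$, the $j$-th largest eigenvalue of $A_E$ is at least the $(t+j)$-th largest eigenvalue of $B$.

Indeed, $F$ meets the span of the top $t+j$ eigenvectors of $B$ in dimension at least $j$, and the Courant–Fischer formula applies.

**(F2) Gaussian transforms.** Completing the square gives

$$L_{\mu,C}(u)=\det(I+uC)^{-1/2}\exp\Big(-\frac u2\,\mu^\top(I+uC)^{-1}\mu\Big). \tag{7}$$

If $C-vv^\top\succeq0$, then adding independent Gaussian vectors gives

$$\mathbb E\,L_{\mu+v\varepsilon,\ C-vv^\top}(u)=L_{\mu,C}(u). \tag{8}$$

**(F3) Recovering a mean.** Integration by parts gives $J[e^{-ux^2/2}]=x$ for $x\ge0$. By Tonelli's theorem, $J$ commutes with expectations. Hence $\mathbb EX=J[\mathbb Ee^{-uX^2/2}]$ for every random variable $X\ge0$.

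**(F4) Laplace exponents.** If $\Psi$ is continuous on $[0,\infty)$, $\Psi(0)=0$, and $\Psi'$ is completely monotone, then $e^{-\Psi}$ is the Laplace transform of a probability law on $[0,\infty)$ (Feller, 1971, Section XIII.7).

## B PROOFS

### B.1 Proof of Lemma 3

Put $w=1/u$ and define

$$p(w)=w^{-1/2}e^{-r^2/(2w)},\qquad\omega(w)=\frac1{e^\top(wI+C)^{-1}e}.$$

Then $w\le\omega(w)\le w+\|C\|$. By the Cauchy–Schwarz inequality,

$$\omega'(w)=\frac{e^\top(wI+C)^{-2}e}{\big(e^\top(wI+C)^{-1}e\big)^2}\ge1. \tag{9}$$

Cramer's rule, in an orthonormal basis containing $e$, gives

$$\frac{\det(I+uC_{e^\perp})}{\det(I+uC)}=e^\top(I+uC)^{-1}e=\frac w{\omega(w)}.$$

Together with (7), this yields

$$\varphi(1/w)=\sqrt{w/\omega(w)}\;\exp\Big(-\frac{r^2}{2\omega(w)}\Big)=\sqrt w\;p(\omega(w)),$$

which lies in $[0,1]$. Substituting $u=1/w$ in the definition of $J$, and using (F3), we obtain

$$\sqrt{2\pi}\,J[\varphi]=\int_0^\infty\big(w^{-1/2}-p(\omega(w))\big)\,dw,\qquad\sqrt{2\pi}\,r=\int_0^\infty\big(w^{-1/2}-p(w)\big)\,dw. \tag{10}$$

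Both integrands are nonnegative. For any $a>0$, (9) gives

$$\int_0^ap(\omega(w))\,dw\le\int_0^ap(\omega(w))\,\omega'(w)\,dw\le\int_0^{a+\|C\|}p(w)\,dw\le\int_0^ap(w)\,dw+\frac{\|C\|}{\sqrt a}.$$

Thus the first integral in (10), truncated at $a$, is at least the second, truncated at $a$, minus $\|C\|/\sqrt a$. Letting $a\to\infty$ proves the claim. ∎

### B.2 Proof of Proposition 4

Let $F$ be the orthogonal complement of the subspace in the definition of reachability. Then $F$ has codimension at most $t$, it is orthogonal to $\mu$, and the forms of $C$ and $\Sigma$ agree on it.

*Existence.* Let $c_1\ge\dots\ge c_n$ be the eigenvalues of $C$, and let $\mu_j$ be the coordinates of $\mu$ in a corresponding orthonormal eigenbasis. By (F1) with $E=\mathbb R^n$, we have $c_j\ge s_{t+j}$ for $j\le n-t$. The same holds for the remaining $j$, since then $s_{t+j}=0$. By (7), the right side of (4) equals $e^{-\Psi(u)}$, where

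$$\Psi(u)=\frac12\sum_{j=1}^n\left[\int_{s_{t+j}}^{c_j}\frac u{1+ua}\,da+\mu_j^2\,\frac u{1+uc_j}\right].$$

For $a\ge0$, the derivative of $u/(1+ua)$ in $u$ is $(1+ua)^{-2}$, which is completely monotone. So $\Psi'$ is a nonnegative mixture of completely monotone functions, and (F4) supplies the law of $X^2/2$. Laplace transforms determine laws, which gives uniqueness.

*Property 1.* By (7), $L_{0,\Sigma}=D_0^{-1/2}$, so the transform in (4) equals $1$.

*Property 2.* By (1) and (8),

$$\mathbb E\,e^{-uX'^2/2}=D_{t+1}(u)^{1/2}L_{\mu,C}(u)=(1+us_{t+1})^{-1/2}\;\mathbb E\,e^{-uX^2/2}.$$

The right side equals $\mathbb E\,e^{-u(X^2+s_{t+1}\varepsilon^2)/2}$.

*Property 3.* This is trivial if $\mu=0$. Otherwise let $e=\mu/\|\mu\|$. Since $F\subseteq e^\perp$, (F1) applies with $E=e^\perp$ and gives

$$\det(I+uC_{e^\perp})\ge D_t(u).$$

Because $J$ reverses order, (F3) and Lemma 3 give

$$\mathbb EX=J\big[D_t^{1/2}L_{\mu,C}\big]\ge J\big[\det(I+uC_{e^\perp})^{1/2}L_{\mu,C}\big]\ge\|\mu\|.\qquad∎$$

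### B.3 Proof of Theorem 1 and Corollary 2

*Step 1 (regularity).* For $a\ge0$, the map $r\mapsto\sqrt{r^2+a}$ is convex and nondecreasing on $[0,\infty)$. The properties in (A3) are preserved by sums, by finite maxima, and by the Gaussian averaging in (2). By backward induction, every $U_t$ has these properties.

*Step 2 (a bound at every posterior).* Fix any $\sigma\ge0$. At a state with counts $t$ and posteriors $(\mu_b,C_b)$, draw independent lifted heights $X=(X_1,\dots,X_K)$ and set

$$W:=\mathbb E\,U_t(X).$$

By (4), $X_b^2$ plus an independent nonnegative variable has the posterior law of $\|z_b\|^2$. The moments of $X_b$ are therefore bounded by posterior moments of $\|z_b\|$. Hence $W$ is finite, and integrable under every policy.

Let $\Phi$ be any function with the properties in (A3). Applying Jensen's inequality one coordinate at a time, and then property 3, gives

$$\mathbb E\,\Phi(X)\ge\Phi(\mathbb EX_1,\dots,\mathbb EX_K)\ge\Phi(r). \tag{11}$$

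Since $U_t\ge H_t$, it follows that $W\ge H_t(r)$.

Now consider any permitted query on sphere $b$, and let $W'$ be the value of $W$ at the next state. Evaluate the branch of (2) for sphere $b$ at the random point $X$, and take expectations. By (11), its first term contributes at least $G_{t,b}(r)$. By property 2, and because the other spheres are unchanged, its second term contributes exactly $\mathbb EW'$. Hence

$$W\ge G_{t,b}(r)+\mathbb EW'.$$

*Step 3 (verification).* Under any policy, $W$ plus the running reward collected so far is thus a supermartingale. At the stopping time, which is bounded, this sum is at least the total reward. By property 1, its initial value is $U_0(0)$. This proves the upper bound. When $\sigma=0$, (2) is the Bellman equation for principal policies, so the bound is attained.

*Corollary 2.* Draw the lifted height $X$ of the final posterior. By properties 1 and 2, its unconditional law is that of $R_T$. By Jensen's inequality and property 3, conditionally on the data, $h(\|\mu^{(T)}\|)\le\mathbb E[h(X)\mid\text{data}]$. Taking expectations gives (3). ∎

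### B.4 Proof of Corollary 5

(a) By Theorem 1, only the stopping time remains to be chosen. This is the monotone case of optimal stopping (Chow & Robbins, 1961). Indeed, $\Delta_t(r)$ is nonincreasing in both $t$ and $r$, and the height never decreases along principal queries. Once $\Delta_t(r)\le\kappa$, the same inequality holds at every later state, and backward induction shows that stopping is optimal. If $\Delta_t(r)>\kappa$ and $t<T$, then making one more query is strictly better than stopping.

After $t$ principal queries, $C=\sum_{i>t}s_iq_iq_i^\top$. Every available step $v$ is then orthogonal to $\mu$ and satisfies $\|v\|^2\le s_{t+1}$, with equality for the query $q_{t+1}$. So $q_{t+1}$ maximizes the one-step gain, and that gain is $\Delta_t(r)$. The formula for $\kappa=0$ follows from (F3).

(b) Given the past, query $t$ has expected value at most $\|\mu^{(t-1)}\|$. Corollary 2 therefore gives the upper bound.

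For the lower bound, fix $\delta\in(0,1)$. Suppose the data so far reveal exactly $q_1^\top z,\dots,q_{t-1}^\top z$, where $t\le n$. If $\mu=0$, query $q_t$. Otherwise query

$$m=\sqrt{1-\delta^2}\,\frac\mu{\|\mu\|}+\delta q_t .$$

Since $\mu^\top z=\|\mu\|^2$ is already known, this query reveals $q_t^\top z$. Its conditional expected value is $\sqrt{1-\delta^2}\,\|\mu\|$. For $t>n$, query the known maximizer. This policy earns at least $\sqrt{1-\delta^2}$ times the upper bound, and $\delta$ is arbitrary. ∎

### B.5 Proof of Theorem 6 and Example 1

An exact query in the span of earlier queries on the same sphere reveals nothing. We may therefore take $\mathcal T=\{t:t_b\le n_b\text{ for all }b\}$. By Theorem 1, it suffices to solve (2) with $H_t(r)=\max_br_b$ and $G_{t,b}=-\kappa_b$. We follow the method of Whittle (1980).

*Step 1 (one sphere).* By backward induction, $\phi_t(r,g)$ and $Q_t(r,g)$ are convex, nondecreasing and $1$-Lipschitz in $g\in\mathbb R$. Because heights never decrease, both are constant in $g$ on $g\le r$. Moreover,

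$$Q_t(r,g)\le-\kappa+\mathbb E\max\Big\{g,\ \Big(r^2+\sum_{i>t}s_i\varepsilon_i^2\Big)^{1/2}\Big\},$$

which is less than $g$ for large $g$. So $\phi_t(r,g)-g$ is continuous, nonnegative, nonincreasing and eventually zero. The index $\gamma=\gamma_t(r)$ therefore exists, satisfies $\gamma\ge r$, and $\phi_t(r,g)=g$ exactly when $g\ge\gamma$.

The right derivative of $\phi_t(r,\cdot)$ is thus the distribution function of a random variable $\Gamma\in[r,\gamma]$. We have

$$\phi_t(r,g)=\mathbb E\max\{g,\Gamma\},$$

since the two sides have the same right derivative and agree for large $g$.

*Step 2 (a candidate value).* Take independent variables $\Gamma_b$ for the current states of the spheres, and set

$$Y=\mathbb E\max_b\Gamma_b,\qquad g_b=\max_{b'\ne b}\Gamma_{b'},$$

with $g_b=0$ if $K=1$. Write $\phi^b(\cdot)$ and $Q^b(\cdot)$ for the functions (5) at the current state of sphere $b$.

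Conditioning on $g_b$ gives $Y=\mathbb E\phi^b(g_b)$ for every $b$. The same identity at the next state shows that the expected value of $Y$ after a principal query on sphere $b$, less $\kappa_b$, is $\mathbb EQ^b(g_b)$. Since $\phi^b\ge r_b$ and $\phi^b\ge Q^b$, the function $Y$ is at least every branch of (2), evaluated with $Y$ in place of $U$.

*Step 3 (equality).* Let $b$ have the largest index, so that $g_b\le\gamma_b$ almost surely.

If $\gamma_b=r_b$, then $\phi^b(g)=r_b$ for all $g\le r_b$. Hence $Y=r_b$, and stopping attains $Y$.

If $\gamma_b>r_b$, then $\phi^b(g)>g=\max\{r_b,g\}$ on $[r_b,\gamma_b)$. Hence $t_b<n_b$ and $\phi^b=Q^b$ on that interval. This equality extends to $g=\gamma_b$ by continuity, and to $g<r_b$ because both functions are constant on $g\le r_b$. Thus $Y=\mathbb EQ^b(g_b)$, and querying sphere $b$ attains $Y$.

So $Y$ solves (2), and the index policy always selects a maximizing branch. ∎

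*Example 1.* Querying an orthonormal basis of sphere 2 earns $\mathbb E\|z_2\|-\sqrt n/2$. This is at least $\sqrt{n-1}-\sqrt n/2$, because the Gaussian Poincaré inequality gives $\operatorname{Var}\|z_2\|\le1$.

The knowledge gradient first queries $q_{1,1}$ and obtains the height $r_1=n^{1/4}|\varepsilon|$. Its best next gain, given $r_1$, is $\mathbb E(|\varepsilon_1|-r_1)_+\le e^{-r_1^2/2}$. It therefore stops unless $r_1^2<\log4n$. That event has probability at most $n^{-1/4}\sqrt{\log4n}$ and is independent of $z_2$. The expected reward is consequently at most

$$\mathbb Er_1+n^{-1/4}\sqrt{\log4n}\;\mathbb E\|z_2\|\le n^{1/4}\big(1+\sqrt{\log4n}\big).\qquad∎$$

### B.6 Proof of Theorem 7

Each of the three designs leaves a posterior covariance $\sum_jc_j^\star q_jq_j^\top$. Put $\bar c=c_1^\star$. Thus $\bar c=0$ in (a) and (b), and $\bar c=(\lambda_1+T_1/\sigma^2)^{-1}$ in (c).

Let $(\mu,C)$ be the final posterior of any $T$-query policy, and put $\tilde C=C-\bar cI$. We first show that $\tilde C\succeq0$, that $c_j^\star\ge\bar c$ for all $j$, and that for every unit vector $e$ and every $u>0$,

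$$\det(I+u\tilde C_{e^\perp})\ge D(u):=\prod_{j=1}^n\big(1+u(c_j^\star-\bar c)\big). \tag{12}$$

*Step 1 (the noiseless case).* Here $\bar c=0$ and $D=D_{T+1}$. The forms of $C$ and $\Sigma$ agree on a subspace of $e^\perp$ that has codimension at most $T+1$ in $\mathbb R^n$. So (12) follows from (F1).

*Step 2 (the noisy cases).* Let $p_1\le\dots\le p_n$ be the eigenvalues of

$$C^{-1}=\Sigma^{-1}+\sigma^{-2}\sum_tm^{(t)}m^{(t)\top}.$$

By monotonicity of eigenvalues, by taking traces, and by (F1), respectively,

$$p_j\ge\lambda_j,\qquad\sum_j(p_j-\lambda_j)=\frac{T}{\sigma^2},\qquad p_j\le\lambda_{j+T}\quad(j+T\le n). \tag{13}$$

All the $p_j$, and the level $\ell$, are at most $\bar p:=\lambda_n+T/\sigma^2$. In both (b) and (c) we have $\bar c\le1/(2\bar p)$. Hence $\tilde C\succeq0$ and $c_j^\star\ge\bar c$.

Let $\psi(x)=\log\big(1+u(1/x-\bar c)\big)$ for $0<x\le\bar p$. By (F1) with $A=B=\tilde C$ and $E=F=e^\perp$,

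$$\log\det(I+u\tilde C_{e^\perp})\ge\sum_{j\ge2}\psi(p_j).$$

The function

$$\eta(x):=-\psi'(x)=\frac u{x^2+ux(1-\bar cx)}$$

is positive and decreasing on $(0,\bar p]$, since $2\bar c\,\bar p\le1$. Define

$$\xi(x)=\#\{j\ge2:\lambda_j\le x<p_j\},\qquad\xi^\star(x)=\#\{2\le j\le k:\lambda_j\le x<\ell\}.$$

By the last inequality in (13), any two indices counted by $\xi(x)$ differ by less than $T$. Therefore

$$\xi(x)\le\min\big(T,\ \#\{j\ge2:\lambda_j\le x\}\big),$$

and the right side equals $\xi^\star(x)$ for $x<\ell$. For $x\ge\ell$ we have $\xi(x)\ge0=\xi^\star(x)$. It follows that $(\eta(x)-\eta(\ell))(\xi(x)-\xi^\star(x))\le0$ on $(0,\bar p]$.

By (6) and (13), $\int\xi\le T/\sigma^2=\int\xi^\star$. Integrating the preceding inequality therefore gives

$$\sum_{j\ge2}\big(\psi(\lambda_j)-\psi(p_j)\big)=\int\eta\,\xi\le\int\eta\,\xi^\star=\sum_{j\ge2}\big(\psi(\lambda_j)-\psi(1/c_j^\star)\big).$$

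Thus $\sum_{j\ge2}\psi(p_j)\ge\log D(u)$, which proves (12).

*Step 3 (bounding the policy).* Apply Lemma 3 to $(\mu,\tilde C)$, choosing $e$ arbitrarily if $\mu=0$. With (12), this gives $\|\mu\|\le J[D^{1/2}L_{\mu,\tilde C}]$.

Every covariance along the query path is at least $C\succeq\bar cI$. So (8) applies at each step to the covariances shifted by $-\bar cI$. Taking expectations yields

$$\mathbb E\|\mu\|\le J\big[D^{1/2}L_{\mu^{(0)},\,\Sigma-\bar cI}\big]. \tag{14}$$

*Step 4 (comparison with the design).* Under the fixed design, the posterior mean has law $\mathcal N(\mu^{(0)},A)$, where $A=\sum_j(s_j-c_j^\star)q_jq_j^\top$. For each $j$,

$$1+u(s_j-\bar c)\le\big(1+u(s_j-c_j^\star)\big)\big(1+u(c_j^\star-\bar c)\big).$$

Also $A\preceq\Sigma-\bar cI$. The first fact compares the determinants in (7), and the second compares the exponents. Together they give

$$D^{1/2}L_{\mu^{(0)},\,\Sigma-\bar cI}\ge L_{\mu^{(0)},A}.$$

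So the right side of (14) is at most $J[L_{\mu^{(0)},A}]$. By (F3), this is the expected reward of the design. ∎

### B.7 Proof of Proposition 8

By (1), as $m$ ranges over the sphere, the step $v$ ranges over the ellipsoid

$$\mathcal E=\{v:v^\top S^{-1}v=1\},\qquad S=C^2(\sigma^2I+C)^{-1}.$$

The matrices $S$ and $C$ have the same eigenspaces, in the same order.

*Sufficiency.* Since $C\preceq\Sigma$, every step satisfies $\|v\|^2\le a:=s_1^2/(\sigma^2+s_1)$. Let $\Phi$ be concave and nondecreasing on $[0,\infty)$. Averaging over the sign of $\varepsilon$ gives

$$\mathbb E\,\Phi(\|\mu+v\varepsilon\|^2)\le\mathbb E\,\Phi(\|\mu\|^2+a\varepsilon^2).$$

The right side is again a concave nondecreasing function of $\|\mu\|^2$. Iterating from $\Phi(x)=\sqrt x$ bounds the value of every policy by $\mathbb E(a\sum_{i\le T}\varepsilon_i^2)^{1/2}$. When $T\le n$ and $s_1=\dots=s_T$, the design $q_1,\dots,q_T$ attains this bound.

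*Necessity.* The condition is automatic for $T=1$. Let $T\ge2$, and suppose a fixed design is optimal among all policies. Its value depends only on $\sum_tm^{(t)}m^{(t)\top}$, so any one of its queries, say $m$, may be placed last.

Just before this query, the covariance is a deterministic matrix $C$. The mean is centred Gaussian, with support

$$V=\operatorname{range}(\Sigma-C)=\Sigma\operatorname{span}\{\text{the other queries}\}.$$

The step $v_0$ produced by $m$ must maximize $\mathbb E\|\mu+v\varepsilon\|$ over $v\in\mathcal E$ for *every* $\mu\in V$. Otherwise, by continuity, another query would be strictly better on a nonempty open subset of $V$, and switching to it there would improve the policy.

Take $\mu=0$. Then $v_0$ maximizes $\|v\|$ on $\mathcal E$, so it is a top eigenvector of $S$ and of $C$. Hence $m$ is parallel to $v_0$, and $Cm=\|C\|m$.

Next take $\mu=\rho e$, with $e\in V$ a unit vector. As $\rho\to\infty$,

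$$\mathbb E\|\rho e+v\varepsilon\|=\rho+\frac{\|v\|^2-(e^\top v)^2}{2\rho}+o(1/\rho).$$

So $v_0$ also maximizes $\|v\|^2-(e^\top v)^2$ on $\mathcal E$. This maximum is positive because $n\ge2$, so $v_0$ is not parallel to $e$. The Lagrange condition says that $v_0-(e^\top v_0)e$ is a multiple of $S^{-1}v_0$, and hence of $v_0$. This forces $e^\top v_0=0$.

Thus $m\perp V$, which implies $\Sigma m=Cm=\|C\|m$. It also implies $m^\top\Sigma m'=0$, and therefore $m^\top m'=0$, for every other query $m'$. Since $m$ was arbitrary, every optimal fixed design consists of orthonormal eigenvectors of $\Sigma$. In particular, $T\le n$.

Let $E$ be the span of the design. Every orthonormal basis of $E$ has the same sum of outer products, so it too is optimal. Hence every nonzero vector of $E$ is an eigenvector of $\Sigma$, and $\Sigma$ acts on $E$ as the scalar $\|C\|$. Finally, $V\subseteq E$, so $\Sigma$ agrees with $C$ on $E^\perp$, where its eigenvalues are at most $\|C\|$. Therefore $s_1=\dots=s_T$. ∎

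### B.8 Proof of Proposition 9

Put $\bar h(x)=h(|x|)$ and fix $a>0$. Take $\Sigma=\operatorname{diag}(1+a^2,\delta^2,\delta^2)$ with $0<\delta<1$. Choose the first query so that it reveals

$$z_1+a\sqrt{1+a^2}\;\frac{z_2}{\delta} .$$

The posterior mean $x$ of $z_1$ is then standard normal, and $z_1=x+a\varepsilon$ with $\varepsilon$ independent of $x$.

Let the second query be $q_1$ if $\mathbb E_\varepsilon\bar h(x+a\varepsilon)\ge\bar h(x)$, and $q_3$ otherwise. As $\delta\to0$, the final height tends to $|z_1|$ in the first case and to $|x|$ in the second. By dominated convergence, (3) gives

$$\mathbb E_x\max\big\{\bar h(x),\ \mathbb E_\varepsilon\bar h(x+a\varepsilon)\big\}\le\mathbb E_x\mathbb E_\varepsilon\bar h(x+a\varepsilon).$$

By continuity, $\bar h(x)\le\mathbb E_\varepsilon\bar h(x+a\varepsilon)$ for all $x\in\mathbb R$ and all $a>0$.

This inequality is preserved by convolution with a smooth, nonnegative, compactly supported kernel. Letting $a\to0$ shows that every such smoothing of $\bar h$ has nonnegative second derivative. So $\bar h$ is a pointwise limit of convex functions and is convex. An even convex function is nondecreasing on $[0,\infty)$, which completes the proof. ∎
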